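# The Critical Power of the Logarithm for Halton Features in Kernel Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Sun and Huang (2024) proved that $M$ Fourier features generated by the Halton sequence approximate a class of shift-invariant kernels on a compact subset of $\mathbb R^d$ with uniform error $O((\log M)^{2d+1}/M)$. We show that, for the same features and the same class, the critical exponent of the logarithm is $\max(d,3/2)$. The upper bound holds up to a power of $\log\log M$, and the lower bound holds for one kernel and infinitely many $M$. For $d\ge2$, the Cauchy kernel attains this exponent: its error is $O((\log M)^d/M)$, and on any domain with nonempty interior it has this order infinitely often at a fixed pair of points. For the Gaussian kernel with $d\ge2$ we obtain $O((\log M)^{d/2}/M)$. For both kernels, if the inputs have a bounded density, the integral operator is approximated at rate $1/M$ up to a power of $\log\log M$.

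## 1. Introduction

Fourier features (Rahimi & Recht, 2007) make kernel methods cheaper by replacing the kernel with a finite-dimensional inner product. Consider
$$K(\mathbf x,\mathbf x')=\int\cos((\mathbf x-\mathbf x')\cdot\boldsymbol\omega)\,d\mu(\boldsymbol\omega),\qquad \mathbf x,\mathbf x'\in\mathcal X\subset\mathbb R^d,$$
where $\mu$ is a product of symmetric probability measures with quantile functions $\omega_1,\dots,\omega_d$. Write $\boldsymbol\omega(\mathbf t)=(\omega_j(t_j))_{j\le d}$. Points $(\mathbf t_n,b_n)\in(0,1)^{d+1}$ then define the approximation
$$K_M(\mathbf x,\mathbf x')=\frac2M\sum_{n=1}^M\cos(\mathbf x\cdot\boldsymbol\omega(\mathbf t_n)+2\pi b_n)\cos(\mathbf x'\cdot\boldsymbol\omega(\mathbf t_n)+2\pi b_n).\tag{1}$$
Two standard examples, with the bandwidth absorbed into $\mathcal X$, are:

1. The Gaussian kernel $e^{-\|\mathbf x-\mathbf x'\|^2/2}$, for which $\mu$ is standard normal.
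2. The Cauchy kernel $\prod_j(1+(x_j-x_j')^2)^{-1}$, for which $\mu$ has density $2^{-d}e^{-\|\boldsymbol\omega\|_1}$.

Independent uniform points give a pointwise error of order $M^{-1/2}$. Huang et al. (2024, Theorem 2.2) use Halton points. They obtain the uniform bound $O((\log M)^{2d+1}/M)$ under a growth condition on the $\omega_j$ that covers both examples. Each frequency coordinate costs two logarithms in their proof, one from the discrepancy and one from the singularity of the integrand. The phase costs one more. We ask how many of these logarithms are actually present.

**Our contributions:** Under the same condition, we lower the exponent from $2d+1$ to $\max(d,3/2)$, at the price of a power of $\log\log M$ (Theorem 2.1). For $d\ge2$ we obtain exponent $d$ for the Cauchy kernel and $d/2$ for the Gaussian kernel, with no further factor (Theorem 2.2). We then prove that $\max(d,3/2)$ cannot be lowered. For $d\ge2$ the example is the Cauchy kernel itself (Theorem 2.3), and for $d=1$ it is a perturbation of it (Theorem 2.4). Finally, for these two standard kernels and inputs with bounded density, we remove all powers of $\log M$ from the operator-norm error (Theorem 3.1).

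### 1.1. The Halton Sequence

For a prime $p$ and $n=\sum_i n_ip^i$ in base $p$, let $\phi_p(n)=\sum_i n_ip^{-i-1}$. Fix distinct primes $p_1,\dots,p_{d+1}$. Throughout the paper, (1) uses
$$\mathbf t_n=(\phi_{p_1}(n),\dots,\phi_{p_d}(n)),\qquad b_n=\phi_{p_{d+1}}(n),\qquad n\ge1.$$
We need two elementary properties. First, the interval $[rp^{-k},(r+1)p^{-k})$ containing $\phi_p(n)$ corresponds bijectively to $n \bmod p^k$. Second, with $\delta(t)=\min(t,1-t)$,
$$\delta(\phi_p(n))\ge 1/(pn),\tag{2}$$
because $\phi_p(n)$ is a multiple of $p^{-k}$ in $(0,1)$ when $n$ has $k$ digits.

### 1.2. Related Literature

Quasi-Monte Carlo features were studied by Avron et al. (2016), who observed that the relevant integrand has infinite Hardy–Krause variation. Huang et al. (2024) overcame this with the boundary-avoidance method of Owen (2006). Huang & Huang (2025) obtained exponent $2d$ for scrambled nets whose size is a power of the base. Our exponent is smaller in every dimension.

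Levin (2016) proved that the star discrepancy of the $s$-dimensional Halton sequence is of order $(\log M)^s/M$ infinitely often. Our upper bounds are therefore smaller than the worst-case discrepancy of the $(d+1)$-dimensional points being used.

Two of our tools come from Levin's work. Averaging over sample sizes appears in his lower bound. Fourier expansion over residue classes, combined with Yu's theorem on $p$-adic logarithms, appears in his bounds for the $L_q$ discrepancy (Levin, 2018; 2020). His lower bound chooses a box adapted to the bases. Here the integrand is prescribed by the kernel, and we use Dirichlet characters to find where it is integrated badly.

Owen & Pan (2021) ask where higher powers of $\log M$ can be seen for a fixed integrand. Our lower bound gives a natural family containing such an integrand. It has infinite variation, so it does not answer their question about integrands of bounded variation.

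### 1.3. Organization

Section 2 states the uniform bounds. Section 3 treats the integral operator and ridge regression. Appendix A proves the upper bounds, and Appendices B and C prove the lower bounds.

## 2. Uniform Error of Halton Features

### 2.1. Upper Bounds

The following is QMC Condition 1 of Huang et al. (2024).

**Condition 1.** The set $\mathcal X$ is compact. Each $\omega_j$ is differentiable on $(0,1)$, and $\omega_j'(t)\le C_0/\delta(t)$ for some constant $C_0$.

Write $\|K_M-K\|_\infty$ for the supremum over $\mathcal X\times\mathcal X$. Constants in the theorems may depend on $d$, the primes, $K$ and $\mathcal X$.

**Theorem 2.1.** *Under Condition 1, for all $M\ge16$,*
$$\|K_M-K\|_\infty\le C\,\frac{(\log M)^{\max(d,3/2)}(\log\log M)^{2d+3}}{M}.$$

**Theorem 2.2.** *Let $d\ge2$ and let $\mathcal X$ be compact. For all $M\ge2$,*
$$\|K_M-K\|_\infty\le\begin{cases}C(\log M)^{d}/M&\text{for the Cauchy kernel,}\\ C(\log M)^{d/2}/M&\text{for the Gaussian kernel.}\end{cases}$$

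### 2.2. Lower Bounds

**Theorem 2.3.** *Let $d\ge2$, let $K$ be the Cauchy kernel, and let $\mathcal X$ have nonempty interior. There are $\mathbf x,\mathbf x'\in\mathcal X$ such that*
$$\limsup_{M\to\infty}\frac{M}{(\log M)^d}\,|K_M(\mathbf x,\mathbf x')-K(\mathbf x,\mathbf x')|>0.$$

**Theorem 2.4.** *Let $d=1$ and $\mathcal X=[0,1]$. There are a kernel satisfying Condition 1 and points $x,x'\in\mathcal X$ such that*
$$\limsup_{M\to\infty}\frac{M}{(\log M)^{3/2}}\,|K_M(x,x')-K(x,x')|>0.$$

Thus the bound $O((\log M)^a/M)$ holds for every kernel satisfying Condition 1 if $a>\max(d,3/2)$, and fails for some such kernel if $a<\max(d,3/2)$.

*Remark 2.5 (On the proof of Theorem 2.3).* Near $t=0$, the Cauchy kernel produces the factor $(2t)^{ix}$. Passing to the next scale in base $p$ multiplies it by $p^{-ix}$. The error is essentially a sum of about $(\log M)^d$ terms, one for each vector of scales. For suitable $M$, these terms correlate with a Dirichlet character evaluated at $p_1^{k_1}\cdots p_d^{k_d}$, and we choose $\mathbf x$ to cancel that oscillation. Averaging over characters shows that two opposite corners of the cube give a main term which the other corners cannot cancel.

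*Remark 2.6 (Scope).* The lower bounds concern the Halton features (1) and a subsequence of sample sizes. They say nothing about other point sets. We do not know whether the $\log\log M$ factor in Theorem 2.1 is needed, or whether $d/2$ is sharp for the Gaussian kernel.

## 3. The Integral Operator and Kernel Ridge Regression

Let $P_{\mathbf X}$ be a probability measure on $\mathcal X$. Let $L$ and $L_M$ be the integral operators of $K$ and $K_M$ on $L^2(P_{\mathbf X})$. The large pointwise errors of Theorem 2.3 do not survive integration against a bounded density.

**Theorem 3.1.** *Let $K$ be the Gaussian or Cauchy kernel on a compact $\mathcal X\subset\mathbb R^d$, $d\ge1$, and let $P_{\mathbf X}$ have a bounded Lebesgue density. For all $M\ge16$,*
$$\|L_M-L\|\le C\,\frac{(\log\log M)^{2d+2}}{M},$$
*where $C$ also depends on the density bound.*

*Remark 3.2 (Feature counts).* The ridge regression guarantee of Huang et al. (2024, Theorem 3.2) uses $M=\lambda^{-1}\log^a(1/\lambda)$ features, where $\lambda$ is the ridge parameter and $a$ is any valid exponent in the uniform bound. Theorems 2.1 and 2.2 lower $a$ accordingly. Their proof uses the uniform bound only through $\|L_M-L\|=O(\lambda)$. In the setting of Theorem 3.1, this already holds with $M\asymp\lambda^{-1}(\log\log(1/\lambda))^{2d+2}$.

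## A. Proofs of the Upper Bounds

Write $e(y)=e^{2\pi iy}$, and $Q_{\mathbf k}=\prod_jp_j^{k_j}$ for an integer vector $\mathbf k$. For a function $F$ of $s$ coordinates and real $M\ge2$, put
$$E_M(F)=\sum_{1\le n\le M}\Big(F(\phi_{p_1}(n),\dots,\phi_{p_s}(n))-\int F\Big).$$
For integer $M$, the product formula for cosines gives
$$M(K_M-K)(\mathbf x,\mathbf x')=\operatorname{Re}E_M\big(e^{i(\mathbf x-\mathbf x')\cdot\boldsymbol\omega(\mathbf t)}\big)+\operatorname{Re}E_M\big(e^{i(\mathbf x+\mathbf x')\cdot\boldsymbol\omega(\mathbf t)}e(2b)\big).\tag{A.1}$$

### A.1. A Bound for Product Integrands

For $\beta\in\{0,\frac12,2\}$, a locally Lipschitz $f:(0,1)\to\mathbb C$ has *type $\beta$* if
$$|f|\lesssim1,\qquad |f'|\lesssim\delta^{-1}\log^{-\beta}(1/\delta).$$
It is *regular* if, in addition, $f'$ is locally Lipschitz and $|f''|\lesssim\delta^{-2}$. Implied constants below depend only on those in these definitions and on the primes.

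Let $N\ge3\log_2M$ be an integer. Put $R=\lceil A\log^2N\rceil$, where $A$ is a large constant fixed in Lemma A.4. For a function of type $\beta$, put $v(l)=(1+l)^{-\beta}$. For $f_1,\dots,f_s$ of types $\beta_1,\dots,\beta_s$, put
$$V_j=\sum_{l=0}^Nv_j(l),\qquad V=\prod_jV_j.$$
Thus $V_j\asymp N$, $\sqrt N$ or $1$ for the three types. Set $J=0$ if $s\ge2$. If $s=1$, set
$$J=\sum_{l=1}^N|f_1(1-p_1^{-l})-f_1(p_1^{-l})|\lesssim N.$$

**Proposition A.1.** *Let $F=\prod_{j\le s}(f_j(t_j)-\int f_j)$.*

*(a) $|E_M(F)|\lesssim R^s(\log N)(V+N\sqrt V)$.*

*(b) If all $f_j$ are regular, then $|E_M(F)|\lesssim1+J+R^s\prod_j\min(V_j,\int|f_j'|)$.*

*(c) If all $f_j$ are regular and at least two have $\beta_j<1$, then $|E_M(F)|\lesssim V$.*

### A.2. Decomposition into Atoms

Fix one coordinate, with base $p$. A *$p$-adic interval* has the form $[rp^{-k},(r+1)p^{-k})$. Let $P_k$ average over those of length $p^{-k}$, and let $\Delta_k=P_k-P_{k-1}$.

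A *piece* is a function supported on a $p$-adic interval $I$ whose *profile* $G$, obtained by rescaling $I$ to $[0,1)$, satisfies $G=\Delta_mG$ for some $m\ge1$. If $|I|=p^{-l}$, we call $l$ its *scale*, $m$ its *depth*, and $k=l+m$ its *level*. Its *weight* is $w=p^m\|G\|_2$, and its *mass* is $p^m\|G\|_1\le w$. Its *spectrum* is
$$B(b)=\Big|\sum_{n\bmod p^m}G(\phi_p(n))\,e(-bn/p^m)\Big|.$$
Parseval's identity and $P_{m-1}G=0$ give
$$\sum_{b\bmod p^m}B(b)^2=w^2,\qquad B(b)=0\ \text{ if }p\mid b.\tag{A.2}$$

Define the $p_j$-adic unit $u_j(\mathbf k)=\prod_{i\ne j}p_i^{-k_i}$.

**Lemma A.2.** *Take one piece in each coordinate, with depths $\mathbf m$ and levels $\mathbf k$, and let $\Pi$ be their product. Then $|E_M(\Pi)|$ is at most the product of the masses. Moreover,*
$$|E_M(\Pi)|\le\sum_{0<|h|\le Q_{\mathbf m}/2}\frac1{|h|}\prod_jB_j(hu_j(\mathbf k)),\tag{A.3}$$
*and only $h$ coprime to $p_1\cdots p_s$ contribute.*

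*Proof.* Along the Halton sequence, $\Pi$ has period $Q_{\mathbf k}$ and mean zero. Its absolute sum over a period is the product of the masses, which proves the first claim.

With $\mathbf l=\mathbf k-\mathbf m$, it is supported on a progression $n=r+Q_{\mathbf l}\nu$. Expand each profile in characters modulo $p_j^{m_j}$. The term indexed by $(b_j)$ has a coefficient of modulus $Q_{\mathbf m}^{-1}\prod_jB_j(b_j)$. Its frequency in $\nu$ is
$$\sum_j\frac{b_jQ_{\mathbf l}}{p_j^{k_j}}\equiv\frac h{Q_{\mathbf m}}\pmod1.$$
By the Chinese remainder theorem, this relation is equivalent to $b_j\equiv hu_j(\mathbf k)\pmod{p_j^{m_j}}$ for all $j$. A geometric sum with this frequency has modulus at most $Q_{\mathbf m}/(2|h|)$. The last claim follows from (A.2). ∎

Call a $p$-adic interval an *end interval* if its closure contains $0$ or $1$. Call it a *Whitney interval* if it is not an end interval but its parent is. There are $O(1)$ Whitney intervals of length $p^{-l}$, and $\delta\asymp p^{-l}$ on each.

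At level $k$, partition $[0,1)$ into the Whitney intervals of scale less than $k$ and the end intervals of scale $k-1$. The restrictions of $\Delta_kf$ to these intervals are the *atoms* of $f$. They are pieces, and there are $O(1)$ of them for each scale and depth.

On a Whitney interval $I$, the rescaled function $g(y)=f(\inf I+p^{-l}y)$ satisfies $|g'|\lesssim v(l)$. Hence an atom on $I$ has weight $O(v(l))$ and mass $O(\int_I|f'|)$.

On an end interval, compare $f$ with its value at the inner endpoint, or at $1/2$ if $l=0$. This bounds the weight by a constant times $p^l\int_I\delta|f'|\lesssim v(l)$. The quantities $p^l\int_I\delta|f'|$ also sum, over all end intervals, to $O(\int|f'|)$.

Call an atom *shallow* if its depth is at most $2R$, and *deep* otherwise. We have shown that every atom of $f_j$ has weight $O(v_j(l))$, and that
$$\text{the shallow atoms of level at most $N$ have total mass }\lesssim R\min\Big(V_j,\int|f_j'|\Big).\tag{A.4}$$

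**Lemma A.3.** *Every deep atom is the sum of a linear part and a remainder. Both are pieces with the same interval and depth, and both have weight $O(1)$. Furthermore:*

*(i) The linear part has $B(b)\lesssim1/\operatorname{dist}(b,p^R\mathbb Z)$ for $p\nmid b$.*

*(ii) On a fixed Whitney interval of scale $l$, the weights $w_m$ of the remainders satisfy $\sum_{m>2R}w_m^2\lesssim R^2v(l)^2$.*

*(iii) If $f$ is regular, then $w_m\lesssim2^{-R}$.*

*Proof.* The profile is $\Delta_mg$, with $g$ as above. Let $g_*$ be a primitive of $P_{m-R}g'$. Define the profile of the linear part by
$$\Delta_mg_*(y)=p^{-m}(P_{m-R}g')(y)\Big(\epsilon_m(y)-\frac{p-1}2\Big),\tag{A.5}$$
where $\epsilon_m(y)$ is the $m$th digit of $y$ in base $p$. It has weight $O(1)$, and hence so does the remainder.

Put $y=\phi_p(n)$. The factor $P_{m-R}g'$ has period $p^{m-R}$ in $n$. Its normalized Fourier coefficients modulo $p^m$ are therefore supported on multiples of $p^R$, and their $\ell^2$ norm is $O(1)$. The digit factor is monotone on $0\le n<p^m$, so its coefficient at $c$ is $O(1/|c|)$ for $0<|c|\le p^m/2$. Cauchy–Schwarz applied to the convolution gives
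$$B(b)^2\lesssim\sum_{c\equiv b\ (p^R)}c^{-2},$$
which proves (i).

Let $g_\nu(y)=\int_0^y\Delta_\nu g'$ and $c_\nu=\|\Delta_\nu g'\|_2$. The remainder has profile $\sum_{\nu>m-R}\Delta_mg_\nu$. Poincaré's inequality gives $\|\Delta_mg_\nu\|_2\le p^{1-m}c_\nu$. Since $g_\nu$ vanishes at multiples of $p^{1-\nu}$, we also have $\|g_\nu\|_2\le p^{1-\nu}c_\nu$. Therefore
$$w_m\lesssim\sum_{\nu>m-R}c_\nu\min(1,p^{m-\nu}).$$
Young's inequality and $\sum c_\nu^2\lesssim v(l)^2$ prove (ii). If $f$ is regular, then $|g''|\lesssim1$ and $c_\nu\lesssim p^{-\nu}$, which proves (iii). ∎

We use the following case of the theorem of Yu (1999), as quoted in Levin (2020, Theorem A). Let $\alpha_1,\dots,\alpha_r$ be rational $p$-adic units, with the numerator and denominator of $\alpha_i$ at most $H_i\ge3$ in modulus. Let $e_i$ be integers of modulus at most $N\ge3$. If $\prod\alpha_i^{e_i}\ne1$, then
$$\operatorname{ord}_p\Big(\prod\alpha_i^{e_i}-1\Big)\le C(p,r)\log N\prod\log H_i.$$

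**Lemma A.4.** *Put $H=N^{4s+2}$. If $A$ is large enough, then $2^R\ge H$ and the following holds. Let $a,b$ be integers prime to $p_j$, with $|a|,|b|\le H$, and let $|e_i|\le N$. Then*
$$a\equiv b\prod_{i\ne j}p_i^{e_i}\pmod{p_j^R}\quad\Longrightarrow\quad a=b\prod_{i\ne j}p_i^{e_i}.$$

*Proof.* Apply Yu's theorem to $b/a$ and the primes $p_i$, $i\ne j$. Unless equality holds, the valuation is $O(\log^2N)$. ∎

### A.3. Proof of Proposition A.1

By (2) and $p_j^{-N}\le M^{-3}$, replacing $f_j$ by $P_Nf_j$ changes its value at each of the first $M$ points by $O(M^{-2})$. Its integral is unchanged. Up to $O(1)$, therefore, $E_M(F)$ is the sum of the errors of $O(N^{2s})$ products of atoms with levels in $[1,N]^s$. Split each deep atom by Lemma A.3.

**Large frequencies.** Suppose the $j$th factor of a product is a linear part or a remainder. Its spectrum has period at least $H$ and $\ell^2$ norm $O(1)$. For $Z\ge H$, Cauchy–Schwarz gives
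$$\sum_{Z<|h|\le2Z}\frac{B_j(hu_j)}{|h|}\lesssim Z^{-1/2}(1+Z/H)^{1/2}\lesssim H^{-1/2}.$$
The other spectra are bounded, and there are $O(N)$ dyadic ranges. The terms $|h|>H$ in (A.3) thus contribute $O(N^{2s+1}H^{-1/2})=O(1)$ over all such products.

**Linear parts, $s\ge2$.** Suppose the $j$th factor is linear. Let $|h|\le H$ be coprime to all the bases. If $hu_j(\mathbf k)\equiv b\pmod{p_j^R}$ with $|b|\le H$, Lemma A.4 gives $h=b\prod_{i\ne j}p_i^{k_i}$, contradicting coprimality. Hence $B_j(hu_j)\lesssim1/H$. All these products together contribute $O(1)$.

**Linear parts, $s=1$.** At level $k$, put $l=k-2R-1$; there are no linear parts unless $l\ge1$. By (A.5), their sum is
$$p^{-k}\gamma(t)\Big(\epsilon_k(t)-\frac{p-1}2\Big),\qquad \gamma=P_{k-R}\big(f'1_{[p^{-l},1-p^{-l})}\big).$$
Along the sequence, this has period $p^k$ and mean zero. A period consists of $p^R$ blocks of length $p^{k-R}$, and the digit is constant on each block. A whole block contributes $O(p^{-R}|\int\gamma|)$. A partial block contributes $O(p^{-R}\int|\gamma|)=O(p^{-R}N)$. Summing over $k$ gives $O(1+J)$.

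**Proof of (b).** In the regular case, the mass bound and Lemma A.3(iii) show that products containing a remainder contribute $O(N^{2s}2^{-R})=O(1)$. Thus
$$E_M(F)=\sum_{\Pi\text{ a product of shallow atoms}}E_M(\Pi)+O(1+J).\tag{A.6}$$
Now apply (A.4).

**Proof of (a).** Products of shallow atoms contribute $O(R^sV)$. It remains to treat the terms $|h|\le H$ for products of shallow atoms and remainders, with at least one remainder.

Fix $h$ coprime to the bases. Let $S_j(\mathbf k)$ be the sum of $B_j(hu_j(\mathbf k))$ over shallow atoms of level $k_j$. Let $T_j(\mathbf k)$ be the same sum over remainders. Then $S_j(\mathbf k)\le y_j(k_j)$, where $y_j(k)$ is the total weight of the shallow atoms of level $k$. We have
$$\max y_j\lesssim R,\qquad\sum_ky_j(k)\lesssim RV_j,\qquad\|y_j\|_2\lesssim R\sqrt{V_j}.$$
For fixed $k_j$, Lemma A.4 shows that the residues $hu_j(\mathbf k)\bmod p_j^R$ are distinct as the other levels vary. Apply (A.2) and Lemma A.3(ii) on each Whitney interval $I$, and then the triangle inequality:
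$$\|T_j\|_{\ell^2([1,N]^s)}\le\sum_I\Big(\sum_mw_{I,m}^2\Big)^{1/2}\lesssim RV_j.$$

Let $U$ be the set of coordinates carrying remainders. If $|U|\ge2$, Cauchy–Schwarz gives
$$\sum_{\mathbf k}\prod_{j\in U}T_j\prod_{i\notin U}S_i\lesssim R^sV.$$
If $U=\{j\}$, it bounds the same sum by a constant times
$$RV_j\sqrt N\prod_{i\ne j}R\sqrt{V_i}\lesssim R^sN\sqrt V.$$
Summing with weights $1/|h|$ costs $O(\log N)$ and proves (a).

**Proof of (c).** We claim that, for $m\le2R$,
$$\sum_{\Pi\text{ of largest depth }m}|E_M(\Pi)|\lesssim Vm^s\big(2^{-m/2}+N^{-1/4}\big).\tag{A.7}$$
There are $O(m^{s-1})$ depth vectors with maximum $m$. Fix one, choose $j$ with $m_j=m$, and choose $i\ne j$ with $\beta_i<1$. Fix $h$ and all atoms except the $i$th. As the scale $l$ of that atom varies, $hu_j=cp_i^{-l}$ for a fixed unit $c$.

The order $o$ of $p_i$ modulo $p_j^m$ satisfies $o\gtrsim p_j^m$, by lifting the exponent. Since $v_i$ decreases, its sum over any residue class modulo $o$ in $[0,N]$ is at most $1+V_i/o$. Cauchy–Schwarz and (A.2) give
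$$\sum_{l\le N}v_i(l)B_j(cp_i^{-l})\le\sqrt{V_i}\,w_j\sqrt{1+V_i/o}\lesssim V_iw_j\big(N^{-1/4}+2^{-m/2}\big).$$
Bound the remaining spectra by their weights and sum over their atoms. Finally, $\sum1/|h|\lesssim m$ in (A.3). This proves (A.7). Summing it over $m\le2R$ in (A.6) proves (c). ∎

### A.4. Proofs of Theorems 2.1 and 2.2

Take $N=\lceil3\log_2M\rceil$. Both integrands in (A.1) are products. Write each factor as its mean plus its centered part, and apply Proposition A.1 to each nonempty subset of coordinates.

Under Condition 1, $e^{ix\omega_j(t)}$ has type $0$, uniformly for bounded $x$. The factor $e(2b)$ is regular of type $2$. Thus $V\lesssim N^d$ and $s\le d+1$. Since $\max(d,1+d/2)=\max(d,3/2)$ for integers $d\ge1$, part (a) proves Theorem 2.1.

For the Cauchy kernel, $\omega_j'=1/\delta$, so the frequency factors are regular of type $\beta=0$. For the Gaussian kernel, Mills' ratio gives
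$$\omega_j'\lesssim\frac1{\delta(1+|\omega_j|)},\qquad 1+|\omega_j|\asymp\sqrt{\log(1/\delta)}.$$
Also $\omega_j''=\omega_j(\omega_j')^2$. These factors are therefore regular of type $\beta=1/2$.

Subsets with at least two frequency coordinates contribute $O(N^{d(1-\beta)})$ by (c). The others contribute $O(N+R^2N^{1-\beta})$ by (b), which is also $O(N^{d(1-\beta)})$ when $d\ge2$. This proves Theorem 2.2. ∎

### A.5. Proof of Theorem 3.1

Let $g$ be real with $\|g\|_{L^2(P_{\mathbf X})}=1$, and put $\gamma(\boldsymbol\omega)=\int g(\mathbf x)e^{i\boldsymbol\omega\cdot\mathbf x}dP_{\mathbf X}$. By (A.1),
$$M\langle g,(L_M-L)g\rangle=E_M\big(|\gamma(\boldsymbol\omega(\mathbf t))|^2\big)+\operatorname{Re}E_M\big(\gamma(\boldsymbol\omega(\mathbf t))^2e(2b)\big).$$
By Plancherel's theorem and the density bound, both $\Gamma=|\gamma|^2$ and $\Gamma=\gamma^2$ have $L^1(\mathbb R^d)$ norm $O(1)$. Their Fourier transforms are supported in a fixed cube. Sampling on a sufficiently fine fixed lattice gives
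$$\Gamma(\boldsymbol\omega)=\sum_{\mathbf a\in\eta\mathbb Z^d}\Gamma(\mathbf a)\prod_j\theta(\omega_j-a_j),\qquad\sum_{\mathbf a}|\Gamma(\mathbf a)|\lesssim1,$$
where $\theta$ is a fixed even Schwartz function.

Each function $\theta(\omega_j(t)-a_j)$ is regular of type $0$ and has variation $O(1)$, uniformly in $a_j$. Expand into centered products as before. By (b), those with $s\ge2$ contribute $O(R^{d+1})$.

It remains to bound $J$ when $s=1$. The function $|\gamma|^2$ is even, so the terms for $\mathbf a$ and $-\mathbf a$ combine into functions invariant under $t\mapsto1-t$. These have $J=0$. In the second integrand, $\int e(2b)\,db=0$, so the only one-variable term is a bounded multiple of $e(2b)$. It has $J=O(1)$. Since $L_M-L$ is self-adjoint, the theorem follows. ∎

## B. Proof of Theorem 2.3

For the Cauchy kernel, each quantile function is $\omega_0$, where $\omega_0(t)=\log2t$ for $t\le1/2$ and $\omega_0(1-t)=-\omega_0(t)$. Put
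$$f_x=e^{ix\omega_0},\qquad C_M(\mathbf x)=\operatorname{Re}E_M\Big(\prod_{j\le d}f_{x_j}(t_j)\Big).$$
Let $\mathbf x_0$ be an interior point of $\mathcal X$. The second term in (A.1) depends only on the sum of the two arguments, so
$$\frac{C_M(\mathbf x)}M=(K_M-K)\Big(\mathbf x_0+\frac{\mathbf x}2,\mathbf x_0-\frac{\mathbf x}2\Big)-(K_M-K)(\mathbf x_0,\mathbf x_0).\tag{B.1}$$
It therefore suffices, for a small $\rho>0$, to find $\mathbf x\in(-\rho,\rho)^d$ with $\limsup|C_M(\mathbf x)|/(\log M)^d>0$. We assume $\rho\log p_j<\pi$ for all $j$, so that $\mathbf z(\mathbf x)=(p_j^{-ix_j})_j$ is injective on this cube. Products and powers of vectors use coordinatewise and multi-index notation.

### B.1. A Nonzero Amplitude

For a $p$-adic unit $u$ and $D\ge1$, define
$$\alpha_p^D(x,u)=\sum_{0\le r<p^D}e(-u\phi_p(r))\int_r^{r+1}(2y)^{ix}\,dy.$$
This depends only on $u\bmod p^D$.

Let $a_x(r)$ be the integral in this sum minus its average over the block of $r$'s with the same $\lfloor r/p\rfloor$. The exponentials sum to zero on each block, so we may replace the integral by $a_x(r)$. For bounded real $x$ and each fixed $\nu\ge0$,
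$$|\partial_x^\nu a_x(r)|\lesssim\frac{\log^\nu(2+r)}{1+r}.\tag{B.2}$$

Our main term will involve the following periodic function of $\mathbf k\in\mathbb Z^d$:
$$\Theta^D(\mathbf x,\mathbf k)=\prod_j\alpha^D_{p_j}(x_j,u_j(\mathbf k))+\prod_j\alpha^D_{p_j}(x_j,-u_j(\mathbf k)).$$

**Lemma B.1.** *There are a vector $\boldsymbol\xi$ of roots of unity and $W\in C_c^\infty((-\rho,\rho)^d)$ such that*
$$\kappa_D=\int W(\mathbf x)\operatorname*{mean}_{\mathbf k\in\mathbb Z^d}\big[\boldsymbol\xi^{\mathbf k}\Theta^D(\mathbf x,\mathbf k)\big]\,d\mathbf x$$
*converges to a nonzero limit as $D\to\infty$.*

*Proof.* Allow $x$ to be complex. The function $\alpha_p^1$ is $2^{ix}/(1+ix)$ plus an entire function. For $m\ge1$,
$$\alpha_p^{m+1}-\alpha_p^m=\sum_{p^m\le r<p^{m+1}}a_x(r)e(-u\phi_p(r)),$$
where $|a_x(r)|\lesssim r^{-1-\operatorname{Im}x}$ locally uniformly in $x$.

The exponentials are distinct characters of $u\in\mathbb Z_p$. The right side therefore has supremum $O(p^{-m\operatorname{Im}x})$ and $L^2$ norm $O(p^{-m(\operatorname{Im}x+1/2)})$. Since $d\ge2$, its $L^d$ norm is $O(p^{-m(\operatorname{Im}x+1/d)})$. Hence $\alpha_p^D$ converges in $L^d(\mathbb Z_p^\times)$, locally uniformly on $\{\operatorname{Im}x>-1/d,\ x\ne i\}$. The limit is $2^{ix}/(1+ix)$ plus a function holomorphic in the whole half-plane.

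Each $u_j$ extends to a continuous homomorphism from the profinite completion $\widehat{\mathbb Z}^d$ to $\mathbb Z_{p_j}^\times$. Its image is closed, and infinite because $d\ge2$. It is therefore open, so $u_j$ sends Haar measure to a measure with bounded density. By Hölder's inequality, $\Theta^D(\mathbf x,\cdot)$ converges in $L^1(\widehat{\mathbb Z}^d)$, locally uniformly, to a limit $\Theta(\mathbf x,\cdot)$.

On the diagonal $\mathbf x=(x,\dots,x)$, this limit is meromorphic, and
$$(1+ix)^d\,\Theta(\mathbf x,\cdot)\longrightarrow2^{1-d}\qquad\text{as }x\to i.$$
By the identity theorem, $\Theta(\mathbf x,\cdot)\ne0$ for some real $x\in(-\rho,\rho)$. It then has a nonzero integral against some character of $\widehat{\mathbb Z}^d$, and every such character has the form $\boldsymbol\xi^{\mathbf k}$. That integral is continuous in $\mathbf x$. Take $W$ to be a bump function in a small neighborhood of this point. ∎

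Fix $\boldsymbol\xi$ and $W$.

### B.2. Choice of Parameters

There are arbitrarily large primes $q$ for which, with $Y=q^{1/(d+3)}$,
$$hQ_{\mathbf a}\equiv1\pmod q,\quad0<|h|\le Y,\quad\|\mathbf a\|_\infty\le Y\quad\Longrightarrow\quad hQ_{\mathbf a}=1.\tag{B.3}$$
To see this, let $q$ range over $[X,2X]$. There are $O(X^{(d+1)/(d+3)})$ relevant nonzero rationals $hQ_{\mathbf a}-1$. Each numerator has $O(X^{1/(d+3)})$ prime factors. Only $o(X/\log X)$ primes are excluded. Note that (B.3) forces each $p_j$ to have order greater than $Y$ modulo $q$.

Take such a prime and put $D=\lceil3\log_2q\rceil$. For a large integer $N_1$, put $Q_*=(p_1\cdots p_d)^{N_1}$ and $T=Q_*^3$. We use the real sample sizes
$$M(\nu,y)=Q_*(\nu+y/q),\qquad \nu\in\{1,\dots,T\},\quad y\in\{1,\dots,q-1\},$$
and the common truncation level $N=\lceil3\log_2(2Q_*^4)\rceil\asymp N_1$.

In the rest of this appendix, $O$-constants are independent of $q$ and $N_1$. The symbol $o(\cdot)$ refers to $N_1\to\infty$ with $q$ fixed.

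### B.3. Reduction to the Corners

At a level $k>D$, the atoms of depth less than $D$ fill the two end intervals of length $p^{D-k}$. For $\mathbf k\in(D,N]^d$, restrict each $\Delta_{k_j}f_{x_j}$ to these two intervals. Let $g_{\mathbf x,\mathbf k}(n)$ be the real part of their product at $\mathbf t_n$. It has period $Q_{\mathbf k}$ and mean zero, so
$$\Psi_{\mathbf x,\mathbf k}(y)=\sum_{1\le n\le Q_{\mathbf k}y}g_{\mathbf x,\mathbf k}(n)$$
defines a $1$-periodic, right-continuous step function.

By Proposition A.1(b), centered products over proper subsets of the coordinates contribute $o(N_1^d)$ to $C_M$. For the full product, use (A.6), and discard the terms of largest depth at least $D$ by (A.7). Here $\sum_{m\ge D}m^d2^{-m/2}\lesssim1/q$. Among the remaining terms, those with some $k_j\le D$ contribute $o(N_1^d)$. Hence, uniformly over our sample sizes and $\mathbf x\in(-\rho,\rho)^d$,
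$$C_M(\mathbf x)=\sum_{\mathbf k\in(D,N]^d}\Psi_{\mathbf x,\mathbf k}(M/Q_{\mathbf k})+O(N_1^d/q)+o(N_1^d).\tag{B.4}$$

Number the cells of length $p^{-k}$ from either end, starting with $0$. For $r<p^D$, the value of $\Delta_kf_x$ is $p^{-ixk}a_x(r)$ on the $r$th cell from the left. It is $p^{ixk}a_{-x}(r)$ on the $r$th cell from the right. Using $\overline{f_x}=f_{-x}$, we obtain
$$g_{\mathbf x,\mathbf k}=\sum_{\boldsymbol\sigma\in\{\pm1\}^d}\mathbf z(\mathbf x)^{\boldsymbol\sigma\mathbf k}\,g_{\boldsymbol\sigma}.$$
Here $g_{\boldsymbol\sigma}$ is supported in two opposite corners, where its values are $\frac12\prod_ja_{\sigma_jx_j}(r_j)$. We suppress its dependence on $\mathbf x$ and $\mathbf k$.

By (B.2), the absolute sum of $g_{\boldsymbol\sigma}$ over a period is $O(D^d)$. For its $\mathbf x$-derivatives of order at most $d+1$, that sum is $O(D^{2d+1})$. Define $\Psi_{\boldsymbol\sigma}$ from $g_{\boldsymbol\sigma}$ as above, and put
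$$c_{\boldsymbol\sigma}(h)=\frac1q\sum_{y\bmod q}\Psi_{\boldsymbol\sigma}(y/q)\,e(-hy/q),\qquad0<|h|<q/2.$$
Summation by parts shows that
$$c_{\boldsymbol\sigma}(h)\text{ and its $\mathbf x$-derivatives of order at most $d+1$ are }O(D^{2d+1}/|h|).\tag{B.5}$$
Comparing the sum with an integral gives
$$c_{\boldsymbol\sigma}(h)=\frac1{2\pi ih}\sum_{n\bmod Q_{\mathbf k}}g_{\boldsymbol\sigma}(n)e(-hn/Q_{\mathbf k})+O(|h|D^d/q).\tag{B.6}$$
The main term is the $h$th Fourier coefficient of $\Psi_{\boldsymbol\sigma}$. As in (A.2), this coefficient vanishes for every nonzero integer $h$ divisible by some $p_j$.

We evaluate it for $h=1$ and $\boldsymbol\sigma=\mathbf 1$. The $r$th cell from the left corresponds to $n\equiv p^k\phi_p(r)\pmod{p^k}$. Also,
$$1/Q_{\mathbf k}\equiv\sum_ju_j(\mathbf k)/p_j^{k_j}\pmod1.$$
So the corner at the origin contributes $\frac12\prod_j\alpha_{p_j}^D(x_j,u_j)$ to the sum. The opposite corner is its reflection under $n\mapsto-1-n$, and contributes $\frac12e(1/Q_{\mathbf k})\prod_j\alpha_{p_j}^D(x_j,-u_j)$. Since $Q_{\mathbf k}>q$,
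$$c_{\mathbf 1}(1)=\frac{\Theta^D(\mathbf x,\mathbf k)}{4\pi i}+O(D^d/q).\tag{B.7}$$

### B.4. Averaging over Sample Sizes

For a nonprincipal Dirichlet character $\chi$ modulo $q$, let $\tau(\bar\chi)$ be the Gauss sum of $\bar\chi$. For a function $S$ of the sample size, define
$$\Lambda_\chi(S)=\frac{\bar\chi(Q_*)}{T\,\tau(\bar\chi)}\sum_{\nu=1}^T\sum_{y=1}^{q-1}\bar\chi(y)S(M(\nu,y)).$$
Since $|\tau(\bar\chi)|=\sqrt q$, we have $|\Lambda_\chi(S)|\le\sqrt q\max|S|$. Apply this functional to each term $\Psi(M/Q_{\mathbf k})$ of (B.4).

**Levels with all $k_j\le N_1$.** Here $Q_{\mathbf k}$ divides $Q_*$. The identity $\sum_y\bar\chi(y)e(ay/q)=\chi(a)\tau(\bar\chi)$ shows that the result is
$$\bar\chi(Q_{\mathbf k})\sum_{\boldsymbol\sigma}\mathbf z(\mathbf x)^{\boldsymbol\sigma\mathbf k}\sum_{0<|h|<q/2}c_{\boldsymbol\sigma}(h)\chi(h).\tag{B.8}$$

**Other levels.** We show that the average over $\nu$ is independent of $y$, up to $O(D^d/Q_*)$.

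Suppose first that $Q_{\mathbf k}\le Q_*^2$. The reduced denominator $Q'$ of $Q_*/Q_{\mathbf k}$ is divisible by some $p_j$. The Fourier coefficients of $\Psi$ at nonzero multiples of $Q'$ therefore vanish. Its average over any $Q'$ consecutive values of $\nu$ equals $\int_0^1\Psi$; right-continuity makes this valid for every shift. The incomplete block costs $O(D^dQ'/T)=O(D^d/Q_*)$.

If $Q_{\mathbf k}>Q_*^2$, then
$$\frac1T\sum_\nu\Big|\Psi\Big(\frac{M(\nu,y)}{Q_{\mathbf k}}\Big)-\Psi\Big(\frac{Q_*\nu}{Q_{\mathbf k}}\Big)\Big|\le\frac1T\sum_{n\le Q_*(T+1)}|g_{\mathbf x,\mathbf k}(n)|\lesssim\frac{D^d}{Q_*}.$$
Since $\sum_y\bar\chi(y)=0$, all these levels together contribute $o(1)$.

### B.5. Averaging over Characters

For $\boldsymbol\zeta$ in the torus $\{|\zeta_j|=1\}$, let $\mathbf x(\boldsymbol\zeta)\in(-\rho,\rho)^d$ solve $\mathbf z(\mathbf x)=\boldsymbol\xi\boldsymbol\zeta$. When there is no solution, expressions containing the factor $W(\mathbf x(\boldsymbol\zeta))$ are set to zero. Put $\mathbf x_\chi=\mathbf x(\chi(p_1),\dots,\chi(p_d))$ and
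$$Z=\frac1{q-1}\sum_{\chi\text{ nonprincipal}}W(\mathbf x_\chi)\,\Lambda_\chi\big(M\mapsto C_M(\mathbf x_\chi)\big).$$

The product $Wc_{\boldsymbol\sigma}(h)$, evaluated at $\mathbf x(\boldsymbol\zeta)$, is smooth on the torus. Expand it as $\sum_{\mathbf a\in\mathbb Z^d}\gamma_{\boldsymbol\sigma,\mathbf k,h}(\mathbf a)\boldsymbol\zeta^{\mathbf a}$. By (B.5), uniformly in $\mathbf k$,
$$|\gamma_{\boldsymbol\sigma,\mathbf k,h}(\mathbf a)|\lesssim\frac{D^{2d+1}}{|h|(1+\|\mathbf a\|_\infty)^{d+1}}.\tag{B.9}$$

Insert (B.4) and (B.8) into $Z$. Including the principal character in the average of (B.8) costs $O(D^{2d+2}/q)$ for each $\mathbf k$. Orthogonality of characters then gives
$$Z=\sum_{\mathbf k\in(D,N_1]^d}\sum_{\boldsymbol\sigma,h,\mathbf a}\boldsymbol\xi^{\boldsymbol\sigma\mathbf k}\gamma_{\boldsymbol\sigma,\mathbf k,h}(\mathbf a)\,1\{hQ_{\mathbf a+\boldsymbol\sigma\mathbf k-\mathbf k}\equiv1\bmod q\}+O\Big(\frac{N_1^dD^{2d+2}}Y\Big)+o(N_1^d).$$

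**Terms with some $\sigma_j=-1$.** Fix $h$, $\mathbf a$ and the other levels. The congruence prescribes $p_j^{2k_j}\bmod q$, so it has at most $1+2N_1/Y$ solutions $k_j$. By (B.9), these terms total $O(N_1^dD^{2d+2}/Y)+o(N_1^d)$.

**Terms with $\boldsymbol\sigma=\mathbf1$.** Each $\mathbf a$ determines exactly one $h$. By (B.9), the terms with $|h|>Y$ or $\|\mathbf a\|_\infty>Y$ total $O(D^{2d+1}/Y)$ for each $\mathbf k$.

For the other terms, (B.3) gives $hQ_{\mathbf a}=1$. Unless $(h,\mathbf a)=(1,\mathbf0)$, some $p_j$ divides $h$, and (B.6) gives $|\gamma|\lesssim YD^d/q$. There are at most $Y$ such terms, and $Y^2/q\le1/Y$.

Only $(h,\mathbf a)=(1,\mathbf0)$ remains. By (B.7) and the change of variables from $\boldsymbol\zeta$ to $\mathbf x$,
$$\frac Z{N_1^d}=\frac{\kappa_D}{4\pi i}\prod_j\frac{\log p_j}{2\pi}+O\Big(\frac{D^{2d+2}}Y\Big)+o(1).$$

We have $D^{2d+2}/Y\to0$ as $q\to\infty$. By Lemma B.1, we can fix $q$ so large that $|Z|\ge cN_1^d$ for all large $N_1$, with $c>0$. On the other hand,
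$$|Z|\le\sqrt q\,\|W\|_\infty\max_{\chi,\nu,y}|C_{M(\nu,y)}(\mathbf x_\chi)|.$$
There are only finitely many $\mathbf x_\chi$, so one of them attains the maximum for infinitely many $N_1$. Finally, $C_M=C_{\lfloor M\rfloor}$ and $\log M(\nu,y)\asymp N_1$. Together with (B.1), this proves the theorem. ∎

## C. Proof of Theorem 2.4

Write $p=p_1$. By the identity (B.1) for the pairs $(1,0)$ and $(\frac12,\frac12)$, it suffices to construct $\omega$ satisfying Condition 1 with
$$|E_M(\cos\omega)|\gtrsim(\log M)^{3/2}$$
for infinitely many $M$.

**A large discrepancy.** Put
$$U_m(y)=\sum_{0\le n<m}\big(1\{\phi_p(n)<y\}+1\{1-\phi_p(n)<y\}\big)-2my.$$
Splitting $[0,m)$ into blocks whose lengths are powers of $p$ gives $|U_m|\lesssim\log(2m)$.

Halász (1981) proved that the unnormalized discrepancy function of any $r$ points in the unit square has $L^1$ norm at least $c\sqrt{\log r}$. Apply this to the points $(\phi_p(n),n/m_0)$ and $(1-\phi_p(n),n/m_0)$, $0\le n<m_0$. Their discrepancy at $(y,z)$ is $U_{\lceil zm_0\rceil}(y)+O(1)$. Hence $\|U_m\|_1\gtrsim\sqrt{\log m}$ for arbitrarily large $m$.

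Take such an $m$, and extend $U_m$ periodically. It is odd almost everywhere, so there is a continuous, odd, $1$-periodic $\sigma$ with
$$|\sigma|\le1,\qquad\int_0^1\sigma U_m\gtrsim\sqrt{\log m}.$$
The primitive $S(y)=\int_0^y\sigma$ is periodic and bounded by $1$. Set $\nu=\lceil\log m\rceil$ and $M=p^{3\nu}m$. The digit structure of $\phi_p$ gives $U_M(t)=U_m(p^{3\nu}t)$ almost everywhere.

**One perturbation.** Fix a nonzero smooth $\psi$ supported in $[1,2]$, with $0\le\psi\le1$. For $t\le1/2$, define
$$\eta(t)=\frac{p^{-3\nu}S(p^{3\nu}t)}{2t}\,\psi_\nu(t)\sin\omega_0(t),\qquad\psi_\nu(t)=\psi\Big(\frac{\log_p(1/t)}\nu\Big).$$
Extend it by $\eta(1-t)=-\eta(t)$. It is supported where $p^{-2\nu}\le\delta\le p^{-\nu}$. On the left half of this set,
$$\eta=O(p^{-\nu}),\qquad\eta'(t)=\frac{\sigma(p^{3\nu}t)\psi_\nu(t)\sin\omega_0(t)+O(p^{-\nu})}{2t}.$$
For large $\nu$, it follows that
$$\frac1{4\delta}\le(\omega_0+\eta)'\le\frac2\delta.\tag{C.1}$$

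The function $g=\cos(\omega_0+\eta)-\cos\omega_0$ is symmetric about $1/2$. On the left half of its support,
$$g'(t)=-\frac{\sigma(p^{3\nu}t)\psi_\nu(t)\sin^2\omega_0(t)+O(p^{-\nu})}{2t}.$$
Shifting the index range to $0\le n<M$ and integrating by parts gives
$$E_M(g)=-\int_0^{1/2}g'U_M+O(1).$$
The factor $\psi_\nu(t)\sin^2\omega_0(t)/t$ varies by $O(p^{-\nu}/t)$ over a period of length $p^{-3\nu}$. Averaging over these periods yields
$$E_M(g)=\frac12\Big(\int_0^1\sigma U_m\Big)\int_0^{1/2}\psi_\nu(t)\sin^2(\log2t)\,\frac{dt}t+O(1)\ge c\,\nu^{3/2}\tag{C.2}$$
for large $\nu$, with $c>0$ independent of $m$.

**Combining the perturbations.** Choose successively larger $m_i$ as above, with associated $\nu_i,M_i,\eta_i,g_i$. Require $p^{-\nu_{i+1}}<1/(pM_i)$, so that the supports are disjoint. By (C.1), $\omega=\omega_0+\sum_i\eta_i$ is a $C^1$ increasing bijection from $(0,1)$ to $\mathbb R$. It is odd about $1/2$, so it is the quantile function of a symmetric measure, and the corresponding kernel satisfies Condition 1.

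We have $\cos\omega=\cos\omega_0+\sum_ig_i$. At $M=M_i$, the terms other than $g_i$ are controlled as follows.

- The function $\cos\omega_0$ contributes $O(\nu_i\log^2\nu_i)$, by Proposition A.1(b).
- The earlier $g_j$ contribute $O(\nu_i\sum_{j<i}\int|g_j'|)$, by Koksma's inequality. This is $o(\nu_i^{3/2})$ if the $m_i$ grow fast enough.
- The sum of the later $g_j$ is bounded by $2$ and is supported on a set of measure $O(1/M_i)$. By (2), this set contains no sample point, so the contribution is $O(1)$.

Thus (C.2) dominates. Since $\nu_i\asymp\log M_i$, the theorem follows. ∎
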